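\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[a4paper,left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Keys}{\mathcal{I}}
\newcommand{\Exc}{\mathcal{X}}
\newcommand{\Hell}{\mathsf{H}}
\DeclareMathOperator{\Bary}{Bar}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks
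\numberwithin{equation}{section}

\begin{document}
\title{The Approximation Order of Discrete Splines in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the barycentric time discrete Wasserstein splines of Justiniano, Rumpf and Erbar converge as the key frames become dense. The key frames are sampled from a smooth curve of positive densities on a flat torus, the number of time steps between them is bounded, and the energy is minimized over all probability measures. Under Hermite boundary conditions, every minimizer converges uniformly with order three. For equidistant key frames with at least one free measure between them, this order is exact unless the curvature of the Wasserstein space vanishes on all planes spanned by the velocity and the acceleration of the curve. In that exceptional case the classical order four holds. Otherwise the minimizers develop oscillations and do not converge in total variation. An additional entropy term restores order four and strong convergence, and the threshold for its weight scales like the square of the time step. For natural boundary conditions the error bounds hold up to an exponentially decaying boundary layer.
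\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the accuracy of variational spline interpolation of probability measures. Given snapshots of a smooth measure-valued curve, we ask how far a spline through these key frames can be from the curve.

In Euclidean space the answer is classical. With $N$ intervals between equidistant key frames, piecewise linear interpolation has an error of order $N^{-2}$, and the clamped cubic spline has an error of order $N^{-4}$ \cite{HaMe76}. Noakes, Heinzinger and Paden \cite{NoHePa89} defined cubic splines on Riemannian manifolds through the integrated squared covariant acceleration, and Hardering and Wirth \cite{HaWi22} proved that these splines converge with order four as well.

For the Wasserstein distance $\Wass$, Justiniano, Rumpf and Erbar \cite{JuRuEr24} built on the variational time discretization of \cite{HeRuWi19} and proposed to minimize
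\begin{equation}\label{eq:intro}
4K^3\sum_{k=1}^{K-1}\Wass^2\big(\mu_k,\Bary(\mu_{k-1},\mu_{k+1})\big)+\delta K\sum_{k=0}^{K-1}\Wass^2(\mu_k,\mu_{k+1})
\end{equation}
over tuples $(\mu_0,\ldots,\mu_K)$ in which the key frames are prescribed. Here $\Bary$ is the Wasserstein barycenter. They proved existence of minimizers, consistency along Gaussian curves, and Mosco convergence as $K\to\infty$ within the class of Gaussians with diagonal covariance. They left open the consistency of \eqref{eq:intro} beyond Gaussians, and they gave no error estimate for minimizers. In their two-dimensional experiments there are four to eight time steps between consecutive key frames. We analyze this regime, in which $K=mN$ with $m$ fixed.

Let $t\mapsto\nu(t)$ be a smooth curve of positive densities on the flat torus, with velocity $v$ and covariant acceleration $a$. Define $\kappa\ge0$ by
\[
3\kappa(t)^2=\langle R(v,a)a,v\rangle_{\nu(t)},
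\]
where $R$ is the curvature tensor of the Wasserstein space. An elementary formula for $\kappa$ is given in \eqref{eq:kappa}. We prove that, under Hermite boundary conditions, every minimizer of \eqref{eq:intro} satisfies
\begin{equation}\label{eq:intro-rate}
\Wass\big(\mu_k,\nu(k/K)\big)\le C\big(\kappa(k/K)\,N^{-3}+N^{-4}\big),\qquad k=0,\ldots,K.
\end{equation}
For $m\ge2$ the first term is matched by a lower bound. Hence, unless $\kappa\equiv0$, \emph{discrete Wasserstein splines converge with order exactly three}. The reason is that mass which has been split into droplets of size $K^{-3}$ can be displaced along a divergence-free field by an optimal transport, and such a displacement lowers the energy. We show that minimizers do oscillate in this case: their maximal distance from the curve in total variation does not tend to zero.

We also show how to recover the missing order. If $\gamma K^{-1}\sum_k\Ent(\mu_k)$ is added to \eqref{eq:intro}, with a bounded weight $\gamma\ge C_0K^{-2}$, then every minimizer converges with order four in $\Wass$, and it converges in relative entropy. For $\gamma\le c_0K^{-2}$ the order remains three if $m\ge2$ and $\kappa\not\equiv0$. All these results concern global minimizers among arbitrary probability measures. The constants depend on $m$, so we make no claim about the limit $K\to\infty$ with fixed key frames.

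Splines of measures were introduced by Benamou, Gallou\"et and Vialard \cite{BeGaVi19} and by Chen, Conforti and Georgiou \cite{ChCoGe18}, who replaced the covariant energy by a linear problem on path space. The closest approximation result is due to Chewi et al.\ \cite{Ch21}. They proved order two for their transport splines along Gaussian curves, which is optimal under their assumption of bounded acceleration. Transport splines are given by an explicit construction. Banerjee, Lee and Moosm\"uller \cite{BaLeMo26} recently obtained rates for a surrogate of the covariant acceleration along a given curve. We know of no earlier convergence rate for minimizers of \eqref{eq:intro}. Oscillations also enter the relaxation of the acceleration energy on diffeomorphisms of an interval, computed by Tahraoui and Vialard \cite{TaVi16}. A decomposition into small droplets was used for a different least action problem by Liu, Pego and Slep\v{c}ev \cite{LiPeSl19}.

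The main difficulty is that a minimizer has no a priori regularity, so the problem cannot be linearized around the smooth curve. Instead we prove a Poincar\'e inequality which holds for all discrete curves through the key frames. It rests on a comparison of the transport plans belonging to consecutive barycenters and on a rigidity estimate for almost injective gradient maps.

\paragraph{Organization.}
Section~\ref{sec:background} collects facts on optimal transport on the torus and defines $\kappa$. Section~\ref{sec:splines} sets up the interpolation problem and proves consistency. The Poincar\'e inequality is established in Section~\ref{sec:stability}. In Section~\ref{sec:expansion} we expand the energy around the sampled curve and isolate the term responsible for the loss of one order. Section~\ref{sec:convergence} contains the main results, Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:main}.

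\section{Background}\label{sec:background}
In this section we fix notation and prove three standard lemmas in the form in which we need them.

\subsection{Optimal transport on the torus}
Let $\Omega=\R^d/\Z^d$ with $d\ge1$. Functions and vector fields on $\Omega$ are identified with periodic ones on $\R^d$. A \emph{map} is the sum of $\Id$ and a periodic vector field. Random variables take values in $\R^d$, and $X\sim\mu$ means that $X$ modulo $\Z^d$ has law $\mu\in\Prob(\Omega)$. With $\|X\|^2=\E|X|^2$ we have
\[
\Wass(\mu,\mu')=\min\{\|X-Y\|:X\sim\mu,\ Y\sim\mu'\}.
\]
Minimizing pairs are called \emph{optimal}. Two pairs with a common marginal can be glued after translating one of them by a random integer vector. By Kantorovich duality, $(X,Y)$ is optimal if and only if $Y\in\partial u(X)$ almost surely for a convex function $u$ such that $u-|\cdot|^2/2$ is periodic, cf.\ \cite{Co99,Vi09}. For a periodic function or field $f$ and a map $T$, we shall often use
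\begin{equation}\label{eq:lip}
\begin{gathered}
\Big|\int f\d(\mu-\mu')\Big|\le\Lip(f)\,\Wass(\mu,\mu'),\qquad
\big|\|f\|_{L^2(\mu)}-\|f\|_{L^2(\mu')}\big|\le\Lip(f)\,\Wass(\mu,\mu'),\\
\Wass(T_\#\mu,T_\#\mu')\le\Lip(T)\,\Wass(\mu,\mu').
\end{gathered}
\end{equation}

The set $\Bary(\mu_-,\mu_+)$ consists of the minimizers of $\Wass^2(\cdot,\mu_-)+\Wass^2(\cdot,\mu_+)$. By gluing and the parallelogram identity, these are exactly the laws of $(X+Y)/2$, where $(X,Y)$ is optimal for $\mu_-,\mu_+$.

\begin{dfntn}
A \emph{midpoint potential} of $\tilde\mu\in\Bary(\mu_-,\mu_+)$ is a function $\phi\in C^{1,1}(\Omega)$ with $\Lip(\nabla\phi)\le1$ such that, for $Z\sim\tilde\mu$, the pair $(Z-\nabla\phi(Z),Z+\nabla\phi(Z))$ is optimal for $\mu_-,\mu_+$.
\end{dfntn}

The first lemma is Minty's parametrization of a monotone set \cite{Mi62}.

\begin{lmm}\label{lem:minty}
Every barycenter has a midpoint potential. Conversely, let $\phi\in C^\infty(\Omega)$ satisfy $\Lip(\nabla\phi)<1$. Then every $\tilde\mu\in\Prob(\Omega)$ is a barycenter of the two measures $(\Id\pm\nabla\phi)_\#\tilde\mu$, with midpoint potential $\phi$.
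\end{lmm}
\begin{proof}
Let $Z=(X+Y)/2$ and $Y\in\partial u(X)$, where $u=|\cdot|^2/2+f$ is convex and $f$ is periodic. The Legendre transform $w=(u+|\cdot|^2/2)^*$ is $C^{1,1}$ with $0\le\nabla^2w\le I$, and $X=\nabla w(2Z)$. The function
\[
\phi(z)=\tfrac12|z|^2-\tfrac12w(2z)=\tfrac12\min_x\big(|x-z|^2+f(x)\big)
\]
is periodic and satisfies $-I\le\nabla^2\phi\le I$ and $\nabla\phi(Z)=(Y-X)/2$.

For the converse, the map $(\Id+\nabla\phi)\circ(\Id-\nabla\phi)^{-1}$ is the gradient of $u=2(|\cdot|^2/2-\phi)^*-|\cdot|^2/2$. Its Jacobian $(I+\nabla^2\phi)(I-\nabla^2\phi)^{-1}$ is positive definite, and $u-|\cdot|^2/2$ is periodic. Hence the map is optimal.
\end{proof}

The second lemma is the stability estimate for smooth optimal maps, cf.\ \cite{Gi11,MaBaNiWa24}. For $\psi\in C^\infty(\Omega)$ with $\Lip(\nabla\psi)\le\frac12$, put $\psi^c(y)=\min_x(\psi(x)+\frac12|x-y|^2)$. Then $\nabla\psi^c\circ(\Id+\nabla\psi)=\nabla\psi$.

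\begin{lmm}\label{lem:stab}
Let $\psi$ be as above, let $T=\Id+\nabla\psi$, and let $(X,Y)$ be optimal for $\mu,\mu'\in\Prob(\Omega)$. Then
\[
\tfrac23\Wass^2(T_\#\mu,\mu')\le\tfrac23\|Y-T(X)\|^2\le\Wass^2(\mu,\mu')+2\int\psi\d\mu-2\int\psi^c\d\mu'\le2\Wass^2(T_\#\mu,\mu').
\]
\end{lmm}
\begin{proof}
With $u=|\cdot|^2/2+\psi$ we have $|x-y|^2+2\psi(x)-2\psi^c(y)=2(u(x)+u^*(y)-x\cdot y)$. Since $\frac23I\le\nabla^2u^*\le2I$, this function lies between $\frac23|y-T(x)|^2$ and $2|y-T(x)|^2$. The third expression in the claim is the minimum of its expectation over all couplings, and $(X,Y)$ attains this minimum.
\end{proof}

The third lemma is the contact set argument behind the Alexandrov--Bakelman--Pucci estimate, cf.\ \cite{CaCa95}. It does not require $u$ to be convex.

\begin{lmm}\label{lem:contact}
Let $w\in C^{1,1}(\Omega)$, $u=|\cdot|^2/2+w$ and $G=\nabla u$. Define $Q=\nabla u^*$ at the points of differentiability of $u^*$. Then $u^*-|\cdot|^2/2$ is periodic and Lipschitz, $G\circ Q=\Id$, and $Q_\#\mathrm dx\le\Lip(G)^d\,\mathrm dx$ on $\Omega$.
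\end{lmm}
\begin{proof}
The first claim follows from $u^*(y)-|y|^2/2=-\min_z(w(y+z)+|z|^2/2)$. If $x$ maximizes $x\cdot y-u(x)$, then $G(x)=y$ and $x\in\partial u^*(y)$. This gives $G\circ Q=\Id$. Consequently $Q^{-1}(A)\subset G(A)$ for every Borel set $A\subset\Omega$, and $|G(A)|\le\Lip(G)^d|A|$.
\end{proof}

Finally, let $\nu=\rho\d x$ have a positive density, and let $\mu=f\d x+\mu^s$ be the Lebesgue decomposition of $\mu\in\Prob(\Omega)$. The relative entropy is $\Ent(\mu|\nu)=\int f\log(f/\rho)\d x$ if $\mu^s=0$, and $+\infty$ otherwise. We write $\Ent(\mu)=\Ent(\mu|\mathrm dx)$ and $\|\mu-\nu\|_{TV}=|\mu-\nu|(\Omega)$. The Hellinger distance $\Hell$ satisfies the standard inequalities
\begin{equation}\label{eq:hell}
\Hell^2(\mu,\nu)\coloneqq\int(\sqrt f-\sqrt\rho)^2\d x+\mu^s(\Omega)\le\min\big\{\Ent(\mu|\nu),\|\mu-\nu\|_{TV}\big\}.
\end{equation}

\subsection{Velocity, acceleration and curvature}
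Throughout the paper, $\nu(t)=\rho(t,\cdot)\d x$ is a fixed curve in $\Prob(\Omega)$ with
\begin{equation}\label{eq:assumption}
\rho\in C^\infty([0,1]\times\Omega),\qquad\rho>0.
\end{equation}
Its velocity $v$ is the unique gradient of a periodic function which solves $\partial_t\rho+\nabla\cdot(\rho v)=0$. Its covariant acceleration is $a=\partial_tv+\frac12\nabla|v|^2$, cf.\ \cite{Gi12}. We write $a=\nabla p$, where $p$ has mean zero. For $f\in C^\infty(\Omega)$,
\begin{equation}\label{eq:derivs}
\frac{\mathrm d}{\mathrm dt}\int f\d\nu=\int\nabla f\cdot v\d\nu,\qquad
\frac{\mathrm d^2}{\mathrm dt^2}\int f\d\nu=\int\big(\nabla f\cdot a+v\cdot\nabla^2f\,v\big)\d\nu.
\end{equation}
The path energy and the spline energy of the curve are $\mathcal E(\nu)=\int_0^1\!\int|v|^2\d\nu\d t$ and $\mathcal F(\nu)=\int_0^1\!\int|a|^2\d\nu\d t$.

We define $\chi$, $n$ and $\kappa$ by the weighted Helmholtz decomposition
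\begin{equation}\label{eq:kappa}
\nabla^2p\,v=\nabla\chi+n,\qquad\nabla\cdot(\rho n)=0,\qquad\kappa(t)\coloneqq\|n(t)\|_{L^2(\nu(t))},
\end{equation}
where $\chi$ is periodic with mean zero. By elliptic regularity, $v$, $p$, $\chi$ and $n$ are smooth in $(t,x)$. In particular, $\kappa$ is Lipschitz. The curvature formula of Otto \cite{Ot01} and Lott \cite{Lo08} gives $\langle R(v,a)a,v\rangle=3\kappa^2$. Our proofs use only \eqref{eq:kappa}.

\begin{xmpl}
If $a(t)$ is a scalar multiple of $v(t)$, then $\kappa(t)=0$. On the other hand, any two smooth gradient fields occur as velocity and acceleration at a given time, as one sees by transporting a density along a suitable time dependent gradient field. For $d\ge2$, $v=\nabla\sin(2\pi x_1)$ and $p=\sin(2\pi(x_1+x_2))$, the field $b=\nabla^2p\,v$ satisfies
\[
\partial_1b_2-\partial_2b_1=(2\pi)^4\sin(2\pi x_1)\sin(2\pi(x_1+x_2)).
\]
Thus $b$ is not a gradient, and $\kappa>0$ at that time.
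\end{xmpl}

\section{Discrete splines for sampled curves}\label{sec:splines}
\subsection{Definition of discrete splines}
Fix $m\in\mathbb N$ and $\Lambda>0$. Let $h=1/K$ and $t_k=kh$. A subscript $k$ on $\nu,\rho,v,a,p,\chi,n$ or $\kappa$ denotes evaluation at $t_k$. The key frames are indexed by a set $\Keys\subset\{0,\ldots,K\}$ which contains $0$ and $K$, and whose consecutive elements differ by at most $m$. A tuple $\bm\mu=(\mu_0,\ldots,\mu_K)\in\Prob(\Omega)^{K+1}$ is \emph{admissible} if $\mu_k=\nu_k$ for all $k\in\Keys$. As in \cite{JuRuEr24}, \emph{Hermite boundary conditions} mean that also $1,K-1\in\Keys$, while \emph{natural boundary conditions} impose nothing further.

\begin{dfntn}[Discrete spline]
For $\delta,\gamma\in[0,\Lambda]$ let
\begin{gather*}
\mathbf F^K(\bm\mu)=4K^3\sum_{k=1}^{K-1}\ \min_{\tilde\mu_k\in\Bary(\mu_{k-1},\mu_{k+1})}\Wass^2(\mu_k,\tilde\mu_k),\qquad
\mathbf E^K(\bm\mu)=K\sum_{k=0}^{K-1}\Wass^2(\mu_k,\mu_{k+1}),\\
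\mathbf F^{\delta,\gamma,K}(\bm\mu)=\mathbf F^K(\bm\mu)+\delta\,\mathbf E^K(\bm\mu)+\frac\gamma K\sum_{k=0}^K\Ent(\mu_k).
\end{gather*}
Here and below, entropy terms are omitted if $\gamma=0$. A \emph{discrete spline} is a minimizer of $\mathbf F^{\delta,\gamma,K}$ among all admissible tuples.
\end{dfntn}

For $\gamma=0$ this is the functional \eqref{eq:intro}. Discrete splines exist, because $\Prob(\Omega)$ is compact, the graph of $\Bary$ is closed, and the entropy is lower semicontinuous.

From now on, the positive constants $c,C,\ldots$ and the constants in $\bigO(\cdot)$ depend only on $d$, $\rho$, $m$ and $\Lambda$. We always assume $K\ge K_0$, where $K_0$ depends on the same data.

\subsection{Consistency}
We first describe the barycenters along the sampled curve $\bm\nu=(\nu_0,\ldots,\nu_K)$. Under assumption \eqref{eq:assumption}, this answers the consistency question of \cite{JuRuEr24}.

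\begin{prpstn}[Consistency]\label{prop:consistency}
There are $\varphi_k,q_k\in C^\infty(\Omega)$ for $1\le k\le K-1$ and $\zeta_k\in C^\infty(\Omega)$ for $0\le k\le K-1$ with
\begin{equation}\label{eq:potentials}
\nabla\varphi_k=v_k+\bigO(h^2),\qquad\nabla q_k=a_k+\bigO(h^2),\qquad\nabla\zeta_k=v_k+\bigO(h)\qquad\text{in }C^3(\Omega)
\end{equation}
and the following property. If
\[
S_k=\Id+\tfrac{h^2}2\nabla q_k,\qquad A_k^\pm=\Id\pm h\nabla\varphi_k,\qquad\tilde\nu_k=(S_k)_\#\nu_k,
\]
then $(A_k^\pm)_\#\tilde\nu_k=\nu_{k\pm1}$ and $(\Id+h\nabla\zeta_k)_\#\nu_k=\nu_{k+1}$. The measure $\tilde\nu_k$ is the only barycenter of $\nu_{k-1}$ and $\nu_{k+1}$, and $h\varphi_k$ is a midpoint potential. Moreover,
\[
\mathbf F^K(\bm\nu)=\mathcal F(\nu)+\bigO(h),\qquad\mathbf E^K(\bm\nu)=\mathcal E(\nu)+\bigO(h).
\]
\end{prpstn}
\begin{proof}
Extend the curve smoothly to a slightly larger time interval, and regard $h$ as a real parameter. Suppose that $\rho'_{t,h}$ and $\rho''_{t,h}$ are smooth families of positive probability densities which coincide for $h=0$. Consider the equation
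\[
\rho''_{t,h}(x+\nabla\psi)\det(I+\nabla^2\psi)-\rho'_{t,h}=0
\]
in H\"older spaces of functions with mean zero. Its linearization at $h=0$, $\psi=0$ is the invertible operator $\nabla\cdot(\rho''_{t,0}\nabla\,\cdot\,)$. The implicit function theorem and elliptic regularity provide, for small $|h|$, a solution $\psi_{t,h}$ which is smooth in $(t,h,x)$ and vanishes for $h=0$. By Lemma~\ref{lem:stab}, every optimal pair for the two densities is induced by $\Id+\nabla\psi_{t,h}$.

Apply this to $\nu(t-h)$ and $\nu(t+h)$. Their only barycenter is $\tilde\nu_{t,h}=(\Id+\frac12\nabla\psi_{t,h})_\#\nu(t-h)$, and the gradient of its midpoint potential is $\frac12\nabla\psi_{t,h}\circ(\Id+\frac12\nabla\psi_{t,h})^{-1}$. Both depend smoothly on $(t,h,x)$. By uniqueness, the barycenter is even in $h$ and the gradient is odd. The gradient therefore equals $h\nabla\varphi_{t,h}$ with $\varphi_{t,h}$ smooth and even in $h$.

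Next apply the same argument to $\nu(t)$ and $\tilde\nu_{t,h}$. The resulting potential is even in $h$ and vanishes at $h=0$. So it equals $\frac{h^2}2q_{t,h}$ with $q_{t,h}$ smooth and even in $h$. For $f\in C^\infty(\Omega)$, Taylor expansion gives
\[
\int f\d\nu(t+h)=\int\Big(f+h\nabla f\cdot\nabla\varphi_{t,0}+\tfrac{h^2}2\big(\nabla f\cdot\nabla q_{t,0}+\nabla\varphi_{t,0}\cdot\nabla^2f\,\nabla\varphi_{t,0}\big)\Big)\d\nu(t)+o(h^2).
\]
Comparing with \eqref{eq:derivs}, we find $\nabla\varphi_{t,0}=v(t)$ and $\nabla q_{t,0}=a(t)$. By evenness, $\varphi_k=\varphi_{t_k,h}$ and $q_k=q_{t_k,h}$ satisfy \eqref{eq:potentials}. The function $\zeta_k$ is obtained in the same way from $\nu(t)$ and $\nu(t+h)$.

Finally, $4h^{-4}\Wass^2(\nu_k,\tilde\nu_k)=\int|\nabla q_k|^2\d\nu_k$ and $h^{-2}\Wass^2(\nu_k,\nu_{k+1})=\int|\nabla\zeta_k|^2\d\nu_k$. The last two claims follow by comparing Riemann sums with integrals.
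\end{proof}

\section{Stability of discrete curves}\label{sec:stability}
In this section we compare an arbitrary admissible tuple with $\bm\nu$. Minimality is not used.

A \emph{configuration} is an admissible tuple $\bm\mu$ together with a choice of barycenters $\tilde\mu_k\in\Bary(\mu_{k-1},\mu_{k+1})$ and midpoint potentials $\phi_k$ for $1\le k\le K-1$. The tuple $\bm\nu$ is always equipped with $\tilde\nu_k$ and $h\varphi_k$. For a configuration we put
\begin{gather*}
e_k=\Wass(\mu_k,\nu_k),\qquad\tilde e_k=\Wass(\tilde\mu_k,\tilde\nu_k),\qquad\bar e_k=e_{k-1}+e_k+e_{k+1},\\
U_k=\nabla\phi_k-h\nabla\varphi_k,\qquad r_k=\Wass\big((S_k)_\#\mu_k,\tilde\mu_k\big).
\end{gather*}
The field $U_k$ and the number $r_k$ play the roles of the first and second differences of the error. Since $U_k$ is the gradient of a periodic function and $\Lip(U_k)\le2$, we have $|U_k|\le C$. Sums always run over those indices for which the summand is defined. Our aim is to bound $e_k$ by the neighbouring $r_l$.

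\subsection{Local estimates}
\begin{lmm}\label{lem:step}
For $1\le k\le K-1$ and both choices of the sign,
\begin{align}
\|U_k\|_{L^2(\tilde\mu_k)}+\|U_k\|_{L^2(\Omega)}+\tilde e_k+r_k&\le C\bar e_k,\label{eq:step1}\\
e_{k\pm1}&\le C\big(e_k+r_k+\|U_k\|_{L^2(\Omega)}\big),\label{eq:step2}\\
e_{k\pm1}&\le C(e_k+r_k+e_{k\mp1}).\label{eq:step3}
\end{align}
\end{lmm}
\begin{proof}
Let $Z\sim\tilde\mu_k$ and $X_\pm=Z\pm\nabla\phi_k(Z)=A_k^\pm(Z)\pm U_k(Z)$. The optimal map $T=A_k^+\circ(A_k^-)^{-1}$ from $\nu_{k-1}$ to $\nu_{k+1}$ has $\nabla T=I+\bigO(h)$. Therefore
\[
X_+-T(X_-)=U_k(Z)+T(A_k^-(Z))-T\big(A_k^-(Z)-U_k(Z)\big)
\]
has modulus at least $|U_k(Z)|$. Lemma~\ref{lem:stab} gives $\|U_k(Z)\|\le\sqrt3\,\Wass(T_\#\mu_{k-1},\mu_{k+1})\le C\bar e_k$. From $Z=(A_k^+)^{-1}(X_+-U_k(Z))$ we get $\tilde e_k\le C\bar e_k$. By \eqref{eq:lip},
\begin{equation}\label{eq:transfer}
|r_k-\tilde e_k|\le2e_k,\qquad\big|\|U_k\|_{L^2(\tilde\mu_k)}-\|U_k\|_{L^2(\tilde\nu_k)}\big|\le2\tilde e_k.
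\end{equation}
The density of $\tilde\nu_k$ is bounded above and below by positive constants, so \eqref{eq:step1} follows.

The formula for $X_\pm$ shows $e_{k\pm1}\le2\tilde e_k+\|U_k(Z)\|$. With \eqref{eq:transfer} this proves \eqref{eq:step2}. The pair $(Z,X_\mp)$ is optimal, because $|\cdot|^2/2\mp\phi_k$ is convex. Lemma~\ref{lem:stab} for the map $A_k^\mp$ yields $\|U_k(Z)\|\le\sqrt3(2\tilde e_k+e_{k\mp1})$, and \eqref{eq:step3} follows.
\end{proof}

We now introduce forward and backward maps
\[
P_k^\pm=(\Id\pm\nabla\phi_k)\circ S_k,\qquad T_k^\pm=A_k^\pm\circ S_k.
\]
They are $3$-Lipschitz, however singular the measures are, and they satisfy
\begin{equation}\label{eq:maps}
P_k^++P_k^-=T_k^++T_k^-=2S_k,\qquad\Wass\big((P_k^\pm)_\#\mu_k,\mu_{k\pm1}\big)\le2r_k,\qquad(T_k^\pm)_\#\nu_k=\nu_{k\pm1}.
\end{equation}
The maps $P_k^+$ and $P_{k+1}^-$ come from two different transport problems. Nevertheless, they are almost inverse to each other, with an error that is linear in $r_k$ and $r_{k+1}$.

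\begin{lmm}[Matching of consecutive plans]\label{lem:match}
For $1\le k\le K-2$,
\[
\|P_{k+1}^-\circ P_k^+-\Id\|_{L^2(\mu_k)}\le C(r_k+r_{k+1}+h^4+h^2\bar e_k).
\]
In particular, $\|T_{k+1}^-\circ T_k^+-\Id\|_{L^2(\nu_k)}\le Ch^4$.
\end{lmm}
\begin{proof}
The functions $u_1=|\cdot|^2/2+\phi_k$ and $u_2=|\cdot|^2/2-\phi_{k+1}$ are convex with $2$-Lipschitz gradients. Hence $D_i(z,y)=u_i(z)+u_i^*(y)-z\cdot y$ satisfies
\begin{equation}\label{eq:bregman}
D_i(z,y)\ge\tfrac14|y-\nabla u_i(z)|^2,\qquad D_i(z,\nabla u_i(z'))\le|z-z'|^2.
\end{equation}
For the first inequality, test the supremum defining $u_i^*(y)$ with $z+(y-\nabla u_i(z))/2$. The second is Taylor's formula.

Call a function of $(x,y)$ separable if it is the sum of a periodic function of $x$ and a periodic function of $y$. Since $D_i(z,y)-|z-y|^2/2$ is separable, expanding the squares gives
\begin{equation}\label{eq:separable}
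D_2(S_{k+1}(y),x)-D_1(S_k(x),y)=\tfrac{h^2}2\Psi(x,y)+\text{a separable function},
\end{equation}
where
\[
\Psi(x,y)=\big(\nabla q_k(x)+\nabla q_{k+1}(y)\big)\cdot(y-x)-(q_k+q_{k+1})(y)+(q_k+q_{k+1})(x).
\]
We have $\nabla_x\Psi=\nabla^2q_k(x)(y-x)-\nabla q_{k+1}(y)+\nabla q_{k+1}(x)$. By \eqref{eq:potentials},
\begin{equation}\label{eq:gradPsi}
|\nabla_x\Psi(x,y)|\le C\min\big\{h|y-x|+|y-x|^2,\ |y-x|\big\}.
\end{equation}

By gluing, we find $X,X'\sim\mu_k$, $Y\sim\mu_{k+1}$, $Z\sim\tilde\mu_k$ and $Z'\sim\tilde\mu_{k+1}$ with
\[
\|S_k(X)-Z\|=r_k,\qquad Y=\nabla u_1(Z),\qquad\|S_{k+1}(Y)-Z'\|=r_{k+1},\qquad X'=\nabla u_2(Z').
\]
Then
\begin{equation}\label{eq:near}
\|P_k^+(X)-Y\|\le2r_k,\qquad\|P_{k+1}^-(Y)-X'\|\le2r_{k+1}.
\end{equation}
By \eqref{eq:bregman}, we also have $\E D_1(S_k(X),Y)\le r_k^2$ and $\E D_2(S_{k+1}(Y),X')\le r_{k+1}^2$. A separable function has the same expectation at $(X,Y)$ and at $(X',Y)$. We evaluate \eqref{eq:separable} at these two pairs, subtract, and use $D_1(S_k(X'),Y)\ge0$. This yields
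\begin{equation}\label{eq:match}
\tfrac14\|X-P_{k+1}^-(Y)\|^2\le\E D_2(S_{k+1}(Y),X)\le r_k^2+r_{k+1}^2+\tfrac{h^2}2\,\E\big[\Psi(X,Y)-\Psi(X',Y)\big].
\end{equation}

Let $M=\|X-X'\|$ and $\Xi=|U_k(Z)|+|S_k(X)-Z|+|X-X'|$. By \eqref{eq:step1}, $\|\Xi\|\le C\bar e_k+M$. Every point $x$ on the segment from $X$ to $X'$ satisfies $|Y-x|\le Ch+\Xi$. Distinguishing the cases $\Xi\le1$ and $\Xi>1$ in \eqref{eq:gradPsi}, we get $|\nabla_x\Psi(x,Y)|\le C(h^2+\Xi)$ on this segment. Now \eqref{eq:near} and \eqref{eq:match} imply
\[
M^2\le C(r_k^2+r_{k+1}^2)+Ch^2(h^2+\bar e_k+M)M.
\]
For small $h$ we conclude that $M\le C(r_k+r_{k+1}+h^4+h^2\bar e_k)$. Together with \eqref{eq:near}, this proves the first claim. The second is the special case $\bm\mu=\bm\nu$.
\end{proof}

\subsection{A Poincar\'e inequality}
Composing the maps $P_k^+$ from one key frame to the next will produce an approximate gradient map. Its potential need not be convex, so Lemma~\ref{lem:stab} does not apply to it. The next lemma uses an approximate left inverse in place of convexity.

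\begin{lmm}[Rigidity]\label{lem:rigid}
Let $L\ge1$, and let $\mu\in\Prob(\Omega)$ have a density with values in $[1/L,L]$. Let $G=\Id+\nabla w$ with $w\in C^{1,1}(\Omega)$, and let $B$ be a map. If $G$ and $B$ are $L$-Lipschitz, then
\[
\|\nabla w\|_{L^2(\mu)}\le C(d,L)\big(\|B\circ G-\Id\|_{L^2(\mu)}+\Wass(G_\#\mu,\mu)\big).
\]
\end{lmm}
\begin{proof}
Denote the bracket on the right by $\eta$. In this proof, constants depend only on $d$ and $L$. Let $Q$ be as in Lemma~\ref{lem:contact}. Then $Q_\#\mu\le L^{d+2}\mu$ and $B-Q=(B\circ G-\Id)\circ Q$. Hence $\|B-Q\|_{L^2(\mu)}\le C\eta$. Moreover,
\[
\Wass(B_\#\mu,\mu)\le\Wass(B_\#\mu,B_\#G_\#\mu)+\Wass((B\circ G)_\#\mu,\mu)\le C\eta.
\]
The map $Q$ is optimal, since $u^*$ is convex. Therefore $\|Q-\Id\|_{L^2(\mu)}=\Wass(Q_\#\mu,\mu)\le C\eta$, and so $\|B-\Id\|_{L^2(\mu)}\le C\eta$. Using \eqref{eq:lip}, we conclude that
\[
\|G-\Id\|_{L^2(\mu)}\le\|\Id-B\|_{L^2(G_\#\mu)}+\|B\circ G-\Id\|_{L^2(\mu)}\le C\eta.\qedhere
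\]
\end{proof}

\begin{prpstn}[Poincar\'e inequality]\label{prop:poincare}
Every configuration satisfies
\[
e_k\le C\Big(h^4+\sum_{|l-k|\le2m}r_l\Big),\qquad k=0,\ldots,K.
\]
\end{prpstn}
\begin{proof}
Let $i<j$ be consecutive elements of $\Keys$ with $1\le i$ and $j\le K-1$. Put
\[
e=\max_{i-1\le k\le j+1}e_k,\qquad\eta=\sum_{k=i}^jr_k+h^4+he.
\]
We show that $e\le C\eta$. Let $X_i=\hat X_i\sim\nu_i$, and define $X_{k+1}=P_k^+(X_k)$ and $\hat X_{k+1}=T_k^+(\hat X_k)$ for $i\le k<j$. By \eqref{eq:maps}, we have $\hat X_k\sim\nu_k$, and the law of $X_k$ is within distance $C\eta$ of $\mu_k$. Lemma~\ref{lem:match} and \eqref{eq:lip} give
\begin{equation}\label{eq:back}
\|P_k^-(X_k)-X_{k-1}\|+\|T_k^-(\hat X_k)-\hat X_{k-1}\|\le C\eta,\qquad i<k\le j.
\end{equation}
For $i<k<j$, the first identity in \eqref{eq:maps} shows that
\[
X_{k+1}-2X_k+X_{k-1}-h^2\nabla q_k(X_k)=X_{k-1}-P_k^-(X_k),
\]
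and likewise for $\hat X$. Thus the differences $Y_k=X_k-\hat X_k$ satisfy
\[
\|Y_{k+1}-2Y_k+Y_{k-1}\|\le C\eta+Ch^2\|Y_k\|,\qquad Y_i=0,\qquad Y_{i+1}=U_i(S_i(X_i)).
\]
By \eqref{eq:step1}, $\|Y_{i+1}\|\le Ce$. As $j-i\le m$, induction gives first $\|Y_k\|\le C(e+\eta)$ and then
\begin{equation}\label{eq:linear}
\|Y_j-(j-i)Y_{i+1}\|\le C\eta.
\end{equation}

Now define
\[
P=P_{j-1}^+\circ\dots\circ P_i^+,\qquad T=T_{j-1}^+\circ\dots\circ T_i^+,\qquad\check P=P_{i+1}^-\circ\dots\circ P_j^-.
\]
These maps are $3^m$-Lipschitz, and $\|\check P\circ P-\Id\|_{L^2(\nu_i)}\le C\eta$ by \eqref{eq:back}. The map $T$ is a diffeomorphism with $\nabla T=I+\bigO(h)$ and $T_\#\nu_i=\nu_j$. Put
\[
w=(j-i)(\phi_i-h\varphi_i)\circ S_i,\qquad G=\Id+\nabla w,\qquad B=\check P\circ T.
\]
Then $\nabla w=(j-i)\nabla S_i\,(U_i\circ S_i)$, so $\Lip(G)\le C$. Since $\nabla S_i=I+\bigO(h^2)$, estimate \eqref{eq:linear} yields $\|P-T-\nabla w\|_{L^2(\nu_i)}\le C\eta$. We also have $|T\circ G-T-\nabla w|\le Ch|\nabla w|$ and $\|\nabla w\|_{L^2(\nu_i)}\le Ce$. Hence
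\[
\|T\circ G-P\|_{L^2(\nu_i)}\le C\eta.
\]
It follows that $\|B\circ G-\Id\|_{L^2(\nu_i)}\le C\eta$. Because $\mu_j=\nu_j$, it also follows that
\[
\Wass(G_\#\nu_i,\nu_i)\le C\,\Wass((T\circ G)_\#\nu_i,\nu_j)\le C\eta+C\,\Wass(P_\#\nu_i,\mu_j)\le C\eta.
\]
Lemma~\ref{lem:rigid} now gives $\|\nabla w\|_{L^2(\nu_i)}\le C\eta$, that is, $\|U_i\|_{L^2(\Omega)}\le C\eta$. Since $e_i=0$, we get $e_{i\pm1}\le C\eta$ from \eqref{eq:step2}. Applying \eqref{eq:step3} for $k=i+1,\ldots,j$ proves $e\le C\eta$.

For small $h$ the term $he$ in $\eta$ can be absorbed. This proves the claim for $i\le k\le j$. If $k$ precedes the first positive element $i\le m$ of $\Keys$, we use the bound just obtained on $[i,j]$, where $j\le2m$, and apply \eqref{eq:step3} backwards at most $m$ times. The other end of the interval is treated in the same way.
\end{proof}

\section{Expansion of the discrete spline energy}\label{sec:expansion}
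For a configuration we use the rescaled energy
\[
\mathbf G(\bm\mu)=\sum_{k=1}^{K-1}\Wass^2(\mu_k,\tilde\mu_k)+\frac{\delta h^2}4\sum_{k=0}^{K-1}\Wass^2(\mu_k,\mu_{k+1})+\frac{\gamma h^4}4\sum_{k=0}^K\Ent(\mu_k).
\]
Its minimum over the choice of barycenters is $\frac{h^3}4\mathbf F^{\delta,\gamma,K}(\bm\mu)$. Every discrete spline can therefore be completed to a configuration which minimizes $\mathbf G$. We define the \emph{drift}
\[
J_k=\int n_k\cdot U_k\d\tilde\mu_k.
\]
Furthermore, let $\omega_k=h^2$ if $k\in\{1,K-1\}\setminus\Keys$, and $\omega_k=h^4$ for all other $k\in\{0,\ldots,K\}$.

\begin{prpstn}[Energy expansion]\label{prop:expansion}
For every configuration,
\begin{equation}\label{eq:expansion}
\mathbf G(\bm\mu)-\mathbf G(\bm\nu)=\sum_{k=1}^{K-1}\Exc_k+\frac{\gamma h^4}4\sum_{k=0}^K\Ent(\mu_k|\nu_k).
\end{equation}
Here $\Exc_k$ depends on the configuration only through $\mu_{k-1},\mu_k,\mu_{k+1},\tilde\mu_k,\phi_k$, and
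\begin{equation}\label{eq:excess}
\tfrac23r_k^2-C(\omega_k\bar e_k+h^2\bar e_k^2)\le\Exc_k+h^3J_k\le C(\omega_k\bar e_k+\bar e_k^2).
\end{equation}
\end{prpstn}
\begin{proof}
Write $\sigma_k=\mu_k-\nu_k$ and $\tilde\sigma_k=\tilde\mu_k-\tilde\nu_k$. Apply Lemma~\ref{lem:stab} with $\psi=\frac{h^2}2q_k$, once to $\mu_k,\tilde\mu_k$ and once to $\nu_k,\tilde\nu_k$. By \eqref{eq:potentials}, both $2\psi-h^2p_k$ and $2\psi^c-h^2p_k$ have Lipschitz constant $\bigO(h^4)$. Using \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:exp1}
\Wass^2(\mu_k,\tilde\mu_k)-\Wass^2(\nu_k,\tilde\nu_k)=R_k+h^2\int p_k\d(\tilde\sigma_k-\sigma_k)+\bigO(h^4\bar e_k),\qquad\tfrac23r_k^2\le R_k\le2r_k^2.
\end{equation}

Next we eliminate $\tilde\sigma_k$. Let $f\in\{p_k,\chi_k\}$. Since $\mu_{k\pm1}=(A_k^\pm\pm U_k)_\#\tilde\mu_k$, Taylor's formula and \eqref{eq:step1} give
\[
\int f\d\sigma_{k\pm1}=\int f\circ A_k^\pm\d\tilde\sigma_k\pm\int(\nabla f\circ A_k^\pm)\cdot U_k\d\tilde\mu_k+\bigO(\bar e_k^2).
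\]
In $C^1(\Omega)$ we have $f\circ A_k^++f\circ A_k^--2f=\bigO(h^2)$ and $f\circ A_k^+-f\circ A_k^-=\bigO(h)$. Also, $\nabla f\circ A_k^\pm=\nabla f\pm h\nabla^2f\,v_k+\bigO(h^2)$ uniformly. Adding the two identities for $f=p_k$ and subtracting them for $f=\chi_k$, we find
\begin{align*}
\int p_k\d(\sigma_{k+1}+\sigma_{k-1}-2\tilde\sigma_k)&=2h\int(\nabla\chi_k+n_k)\cdot U_k\d\tilde\mu_k+\bigO(h^2\bar e_k+\bar e_k^2),\\
\int\chi_k\d(\sigma_{k+1}-\sigma_{k-1})&=2\int\nabla\chi_k\cdot U_k\d\tilde\mu_k+\bigO(h\bar e_k+\bar e_k^2).
\end{align*}
In the first line we used \eqref{eq:kappa}. So the right-hand side of \eqref{eq:exp1} equals
\[
R_k-h^3J_k+L_k+\bigO(h^4\bar e_k+h^2\bar e_k^2),
\]
where
\[
L_k=\frac{h^2}2\int p_k\d(\sigma_{k+1}-2\sigma_k+\sigma_{k-1})-\frac{h^3}2\int\chi_k\d(\sigma_{k+1}-\sigma_{k-1}).
\]

For the path energy, Lemma~\ref{lem:stab} with $\psi=h\zeta_k$ gives
\[
\Wass^2(\mu_k,\mu_{k+1})-\Wass^2(\nu_k,\nu_{k+1})=R_k'+2\int(h\zeta_k)^c\d\sigma_{k+1}-2\int h\zeta_k\d\sigma_k,
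\]
with $0\le R_k'\le C(e_k+e_{k+1})^2$. For the entropy, $\Ent(\mu_k)-\Ent(\nu_k)=\Ent(\mu_k|\nu_k)+\int\log\rho_k\d\sigma_k$.

We now sum over $k$. Since $\sigma_0=\sigma_K=0$, the explicit linear terms add up to $\sum_{k=1}^{K-1}\int f_k\d\sigma_k$, with functions $f_k$ that do not depend on the configuration. For $2\le k\le K-2$,
\[
f_k=\frac{h^2}2(p_{k+1}-2p_k+p_{k-1})+\frac{h^3}2(\chi_{k+1}-\chi_{k-1})+\frac{\delta h^2}2\big((h\zeta_{k-1})^c-h\zeta_k\big)+\frac{\gamma h^4}4\log\rho_k,
\]
so $\Lip(f_k)\le Ch^4$ by \eqref{eq:potentials}. For $k\in\{1,K-1\}$ some of these terms are absent, and $\Lip(f_k)\le Ch^2$. As $\sigma_k=0$ for $k\in\Keys$, we have $|\int f_k\d\sigma_k|\le C\omega_ke_k$ in all cases. Define
\[
\Exc_k=\Wass^2(\mu_k,\tilde\mu_k)-\Wass^2(\nu_k,\tilde\nu_k)-L_k+\int f_k\d\sigma_k+\frac{\delta h^2}4R_k',
\]
and add $\frac{\delta h^2}4R_0'$ to $\Exc_1$. Then \eqref{eq:expansion} holds, and \eqref{eq:excess} follows from the estimates above and $r_k\le C\bar e_k$.
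\end{proof}

The drift enters \eqref{eq:excess} with the factor $h^3$, whereas the remaining first order terms carry $h^4$ in the interior. The field $n_k$ is orthogonal to gradients in $L^2(\nu_k)$. So the drift can only be large if the measures differ from $\bm\nu$ in a strong norm, as we now quantify.

\begin{lmm}[Drift estimate]\label{lem:drift}
Let $s_k=\min\{\kappa_k,\Hell(\mu_{k-1},\nu_{k-1}),\Hell(\mu_{k+1},\nu_{k+1})\}$. Then
\[
|J_k|\le C(s_k+h+\bar e_k)\,\bar e_k.
\]
\end{lmm}
\begin{proof}
By \eqref{eq:lip}, $\|n_k\|_{L^2(\tilde\mu_k)}\le C(\kappa_k+\tilde e_k)$. The Cauchy--Schwarz inequality and \eqref{eq:step1} give the bound with $\kappa_k$. We prove the bound with $\Hell=\Hell(\mu_{k-1},\nu_{k-1})$. The case of $k+1$ follows by changing the signs of $\phi_k$ and $\varphi_k$.

Apply Lemma~\ref{lem:contact} to $w=-\phi_k$. Then $u$ is convex and $G=A_k^--U_k$ is $2$-Lipschitz. The field $\Theta=Q-(A_k^-)^{-1}$ is the gradient of a periodic Lipschitz function, so
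\begin{equation}\label{eq:orth}
\int n_k\cdot\Theta\,\rho_k\d x=0.
\end{equation}
For $z=Q(x)$ we have $x=A_k^-(z)-U_k(z)$, and therefore
\begin{equation}\label{eq:Theta}
\Theta(x)=(A_k^-)^{-1}(x+U_k(z))-(A_k^-)^{-1}(x)=U_k(z)+\bigO(h|U_k(z)|).
\end{equation}
Since $Q_\#\mathrm dx\le2^d\,\mathrm dx$, this and \eqref{eq:step1} give $\|\Theta\|_{L^2(\Omega)}\le C\bar e_k$.

Let $Z\sim\tilde\mu_k$ and $X=G(Z)\sim\mu_{k-1}=f\d x+\mu^s$. Choose a Lebesgue null set $\mathcal N$ which carries $\mu^s$ and contains all points where $u^*$ is not differentiable. The event $X\in\mathcal N$ has probability $\mu^s(\Omega)\le\Hell^2$. Outside this event, $Z=Q(X)$ by convexity of $u$. Thus \eqref{eq:Theta} also gives $\int|\Theta|^2f\d x\le C\bar e_k^2$. Using $|Z-X|\le Ch+|U_k(Z)|$, we obtain
\[
J_k=\E\big[n_k(X)\cdot U_k(Z)\big]+\bigO(h\bar e_k+\bar e_k^2)=\int n_k\cdot\Theta\,f\d x+\bigO\big((\Hell+h+\bar e_k)\bar e_k\big).
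\]
By \eqref{eq:orth} and $\rho_k-\rho_{k-1}=\bigO(h)$, the modulus of the last integral is at most
\[
C\int|\Theta|\,|f-\rho_{k-1}|\d x+Ch\bar e_k\le C\,\Hell\,\big\|\Theta\,(\sqrt f+\sqrt{\rho_{k-1}})\big\|_{L^2(\Omega)}+Ch\bar e_k\le C(\Hell+h)\bar e_k.\qedhere
\]
\end{proof}

Combining the lemma with \eqref{eq:excess}, we arrive at
\begin{equation}\label{eq:excess2}
\tfrac23r_k^2-C\big((h^3s_k+\omega_k)\bar e_k+h^2\bar e_k^2\big)\le\Exc_k\le C\big((h^3s_k+\omega_k)\bar e_k+\bar e_k^2\big).
\end{equation}
Note that $s_k=0$ as soon as $\mu_{k-1}=\nu_{k-1}$ or $\mu_{k+1}=\nu_{k+1}$. We set $s_0=s_K=0$.

\section{Convergence of discrete splines}\label{sec:convergence}
In this section $\bm\mu$ is a discrete spline, completed to a configuration which minimizes $\mathbf G$. Primed quantities refer to competitors.

\subsection{Error estimates}
To obtain estimates which are pointwise in time, we compare $\bm\mu$ with $\bm\nu$ on windows of growing length and use Widman's hole-filling argument \cite{Wi71}.

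\begin{lmm}[Localization]\label{lem:local}
There are constants $\vartheta\in(0,1)$ and $C_0$ such that
\begin{equation}\label{eq:local}
e_k\le C\sum_{l=0}^K\vartheta^{|l-k|}g_l,\qquad k=0,\ldots,K,
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma\in[0,\Lambda]$ and $g_l=h^3s_l+\omega_l$;
\item[(b)] $\gamma\in[C_0h^2,\Lambda]$ and $g_l=\omega_l$.
\end{enumerate}
In case (b) we also have $\gamma h^4\Ent(\mu_k|\nu_k)\le C\sum_{|l-k|\le3}(e_l^2+\omega_l^2)$.
\end{lmm}
\begin{proof}
Fix $k$, and put $\Phi(\ell)=\sum_{|l-k|\le\ell}e_l^2$ and $\Gamma(\ell)=\sum_{|l-k|\le\ell}g_l^2$. For an integer $\ell\ge1$, let $\mu_l'=\nu_l$ if $|l-k|\le\ell$, and $\mu_l'=\mu_l$ otherwise. This tuple is admissible. We keep the barycenters and potentials for $|l-k|\ge\ell+2$ and choose the others arbitrarily.

Then $\Exc_l'=\Exc_l$ for $|l-k|\ge\ell+2$, and $\Exc_l'=0$ for $|l-k|<\ell$ by \eqref{eq:excess2}. For $|l-k|\in\{\ell,\ell+1\}$ we have $s_l'=0$ and $\bar e_l'\le\bar e_l$, so $\Exc_l'\le C(\bar e_l^2+\omega_l^2)$. Minimality and \eqref{eq:expansion} give
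\begin{equation}\label{eq:window}
\sum_{|l-k|\le\ell+1}\Exc_l+\frac{\gamma h^4}4\sum_{|l-k|\le\ell}\Ent(\mu_l|\nu_l)\le C\big(\Phi(\ell+2)-\Phi(\ell-2)+\Gamma(\ell+2)\big).
\end{equation}
We insert the lower bound from \eqref{eq:excess2}. In case (b) we estimate the term containing $s_l$ by
\[
Ch^3s_l\bar e_l\le\frac{\gamma h^4}{16}s_l^2+4C^2\frac{h^2}\gamma\bar e_l^2.
\]
Each index $l$ in the first sum of \eqref{eq:window} has a neighbour $l\pm1$ in the second. Hence $\sum_{|l-k|\le\ell+1}s_l^2\le2\sum_{|l-k|\le\ell}\Ent(\mu_l|\nu_l)$ by \eqref{eq:hell}, and half of the entropy term absorbs the terms $s_l^2$. In both cases we obtain
\begin{equation}\label{eq:cacc}
\sum_{|l-k|\le\ell+1}r_l^2\le C\sum_{|l-k|\le\ell+1}(g_l\bar e_l+\tau\bar e_l^2)+C\big(\Phi(\ell+2)-\Phi(\ell-2)+\Gamma(\ell+2)\big).
\end{equation}
Here $\tau=h^2$ in case (a), $\tau=h^2+1/C_0$ in case (b), and $C$ does not depend on $C_0$. In case (b) we may add $\gamma h^4\Ent(\mu_k|\nu_k)$ on the left. Taking $\ell=1$ then proves the last claim of the lemma.

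Now let $\ell\ge2m$. Since $g_l\ge h^4$, Proposition~\ref{prop:poincare} gives $\Phi(\ell-2m)\le C\sum_{|l-k|\le\ell}r_l^2+C\Gamma(\ell)$. We combine this with \eqref{eq:cacc}, apply Young's inequality to $g_l\bar e_l$, and fix $C_0$ and $K_0$ so large that
\[
\Phi(\ell-2m)\le\tfrac12\Phi(\ell+2)+C\big(\Phi(\ell+2)-\Phi(\ell-2m)\big)+C\Gamma(\ell+2).
\]
With $\vartheta_0=(C+\frac12)/(C+1)<1$ and $M=2m+2$, it follows that
\[
\Phi(iM)\le\vartheta_0\,\Phi((i+1)M)+\Gamma((i+1)M),\qquad i=0,1,2,\ldots
\]
For fixed $K$ the function $\Phi$ is bounded. Iteration therefore yields
\[
e_k^2=\Phi(0)\le\sum_{i\ge0}\vartheta_0^i\,\Gamma((i+1)M)\le C\sum_l\vartheta_0^{|l-k|/M}g_l^2.
\]
This implies \eqref{eq:local} with $\vartheta=\vartheta_0^{1/(2M)}$.
\end{proof}

To describe the boundary layer, let $\beta_k=0$ under Hermite boundary conditions, and $\beta_k=h^2\vartheta^{\min\{k,K-k\}}$ otherwise. We can now state the first main result.

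\begin{thrm}[Error estimates]\label{thm:upper}
Assume \eqref{eq:assumption}, let consecutive key frames be at most $m$ time steps apart, and let $\delta,\gamma\in[0,\Lambda]$. There are constants $K_0,C_0,C$ and $\vartheta\in(0,1)$, depending only on $d,\rho,m,\Lambda$, such that every discrete spline with $K\ge K_0$ has the following properties.
\begin{enumerate}
\item For $k=0,\ldots,K$,
\[
\Wass(\mu_k,\nu(t_k))\le C\big(\kappa(t_k)h^3+h^4+\beta_k\big).
\]
\item If $\gamma\ge C_0h^2$, then for $k=0,\ldots,K$,
\[
\Wass(\mu_k,\nu(t_k))\le C(h^4+\beta_k),\qquad\Ent(\mu_k|\nu(t_k))\le C\,\frac{(h^4+\beta_k)^2}{\gamma h^4}.
\]
\item The minimal energy satisfies
\[
\Big|\mathbf F^{\delta,\gamma,K}(\bm\mu)-\mathcal F(\nu)-\delta\,\mathcal E(\nu)-\gamma\int_0^1\Ent(\nu(t))\d t\Big|\le Ch.
\]
\end{enumerate}
\end{thrm}
\begin{proof}
We have $\sum_l\vartheta^{|l-k|}\omega_l\le C(h^4+\beta_k)$. Since $\kappa$ is Lipschitz, we also have $s_l\le\kappa_k+Ch|l-k|$. So (1) and (2) follow from cases (a) and (b) of Lemma~\ref{lem:local}.

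By (1) and \eqref{eq:excess2}, $\sum_k\Exc_k\ge-Ch^4$. Minimality and \eqref{eq:expansion} give $-Ch^4\le\mathbf G(\bm\mu)-\mathbf G(\bm\nu)\le0$. Multiplying by $4h^{-3}$ and using Proposition~\ref{prop:consistency} proves (3).
\end{proof}

\subsection{Sharpness of order three}
We now construct measures with a large drift. The mass of $\tilde\nu_k$ is concentrated in small balls, and each ball receives an additional translation in the direction of $n_k$.

\begin{lmm}[Droplets]\label{lem:droplets}
Let $1\le k\le K-1$, $\kappa_k>0$ and $0<\lambda\le h^3$. There are measures $\mu'_{k\pm1}$ and a barycenter $\tilde\mu_k'$ of them, with midpoint potential $\phi_k'$, such that
\[
\Wass(\mu_{k\pm1}',\nu_{k\pm1})\le C\lambda\kappa_k,\qquad\Ent(\mu_{k\pm1}'|\nu_{k\pm1})\le C,\qquad J_k'\ge c\lambda\kappa_k^2.
\]
\end{lmm}
\begin{proof}
Cover $\Omega$ by finitely many balls of the form $B(z,\lambda(|n_k(z)|+\kappa_k))$. By Vitali's covering lemma, there is a disjoint subfamily $B(z_i,\varrho_i)$ such that the balls $B(z_i,3\varrho_i)$ cover $\Omega$. Choose a Borel partition $(\Omega_i)_i$ of $\Omega$ with $B(z_i,\varrho_i)\subset\Omega_i\subset B(z_i,3\varrho_i)$. Put $w_i=\tilde\nu_k(\Omega_i)$ and $\xi_i=n_k(z_i)$. Then
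\begin{equation}\label{eq:osc}
\varrho_i=\lambda(|\xi_i|+\kappa_k),\qquad|n_k-\xi_i|\le C\lambda(|\xi_i|+\kappa_k)\quad\text{on }\Omega_i.
\end{equation}
The density of $\tilde\nu_k$ is $\rho_k(1+\bigO(h^2))$. So \eqref{eq:osc} and the triangle inequality in $L^2(\tilde\nu_k)$ give
\begin{equation}\label{eq:mass}
\sum_iw_i|\xi_i|^2=\kappa_k^2\,(1+\bigO(h^2)).
\end{equation}

Let $\tilde\mu_k'$ distribute the mass $w_i$ uniformly on $B(z_i,\varrho_i/2)$ for each $i$. Its density is bounded by a constant, and
\[
\Wass^2(\tilde\mu_k',\tilde\nu_k)\le16\sum_iw_i\varrho_i^2\le C\lambda^2\kappa_k^2.
\]
Fix $\theta\in C_c^\infty(B(0,1))$ with $\theta=1$ on $B(0,\frac12)$. Define $\psi\in C^\infty(\Omega)$ by
\[
\psi(z)=\alpha\lambda\,\xi_i\cdot(z-z_i)\,\theta\Big(\frac{z-z_i}{\varrho_i}\Big)\quad\text{on }B(z_i,\varrho_i),
\]
and $\psi=0$ outside these balls. Since $\lambda|\xi_i|\le\varrho_i$, we can fix $\alpha>0$, depending only on $d$, such that $\Lip(\nabla\psi)\le\frac14$.

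Put $\phi_k'=h\varphi_k+\psi$ and $\mu_{k\pm1}'=(\Id\pm\nabla\phi_k')_\#\tilde\mu_k'$. Then $\Lip(\nabla\phi_k')\le\frac12$. By Lemma~\ref{lem:minty}, $\tilde\mu_k'$ is a barycenter with midpoint potential $\phi_k'$. The densities of $\mu'_{k\pm1}$ are bounded by a constant, which gives the entropy bound. On $B(z_i,\varrho_i/2)$ we have $U_k'=\nabla\psi=\alpha\lambda\xi_i$. Hence \eqref{eq:osc} and \eqref{eq:mass} imply
\begin{align*}
\Wass(\mu_{k\pm1}',\nu_{k\pm1})&\le2\Wass(\tilde\mu_k',\tilde\nu_k)+\|\nabla\psi\|_{L^2(\tilde\mu_k')}\le C\lambda\kappa_k,\\
J_k'&\ge\alpha\lambda\sum_iw_i\big(|\xi_i|^2-C\lambda|\xi_i|(|\xi_i|+\kappa_k)\big)\ge\tfrac\alpha2\lambda\kappa_k^2.\qedhere
\end{align*}
\end{proof}

\begin{thrm}[Lower bounds]\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, there are positive constants $c,c_1,C,C_1$, depending only on $d,\rho,m,\Lambda$, with the following property. Let $6\le k\le K-6$ be an index such that
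\[
k-1,\,k+1\notin\Keys,\qquad\kappa(t_k)\ge C_1h,\qquad\gamma\le c_1\kappa(t_k)^2h^2.
\]
Then every discrete spline satisfies
\[
\max_{|l-k|\le5}\Wass(\mu_l,\nu(t_l))\ge c\,\kappa(t_k)h^3,\qquad
\max_{0\le l\le K}\|\mu_l-\nu(t_l)\|_{TV}^{1/2}\ge c\,\kappa(t_k)-C(h+h^{-3}\beta_k).
\]
\end{thrm}
\begin{proof}
Let $e_*=\max_{|l-k|\le5}e_l$ and $\lambda=\varepsilon h^3$, with $\varepsilon\in(0,1]$ to be chosen. Take $\mu'_{k\pm1}$, $\tilde\mu_k'$ and $\phi_k'$ from Lemma~\ref{lem:droplets}. Put $\mu_l'=\nu_l$ for $|l-k|\in\{0,2,3\}$ and $\mu_l'=\mu_l$ for $|l-k|\ge4$. This tuple is admissible because $k\pm1\notin\Keys$. We keep the barycenters and potentials for $|l-k|\ge5$ and choose the remaining ones arbitrarily. By minimality and \eqref{eq:expansion},
\begin{equation}\label{eq:compare}
\sum_{|l-k|\le4}\Exc_l\le\sum_{|l-k|\le4}\Exc_l'+C\gamma h^4.
\end{equation}

For all these indices $\omega_l=h^4$. We have $\bar e_l'\le C\lambda\kappa_k$ if $|l-k|\le2$, and $\bar e_l'\le2e_*$ if $|l-k|\in\{3,4\}$. If $1\le|l-k|\le4$, then $\bm\mu'$ agrees with $\bm\nu$ at $l-1$ or at $l+1$, so $s_l'=0$. We use \eqref{eq:excess} for $l=k$ and \eqref{eq:excess2} for the other indices. The right-hand side of \eqref{eq:compare} is then at most
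\[
-c\varepsilon\kappa_k^2h^6+C\big(\varepsilon^2\kappa_k^2h^6+\varepsilon\kappa_kh^7+\gamma h^4\big)+C(h^4e_*+e_*^2).
\]
First fix $\varepsilon$ small, and then fix $C_1\ge1$ large and $c_1$ small. With these choices the bound is at most $-c\kappa_k^2h^6+C(h^4e_*+e_*^2)$, with a new constant $c$.

On the left-hand side we have $s_l\le\kappa_k+Ch\le C\kappa_k$. By \eqref{eq:excess2}, it is at least $-C(\kappa_kh^3e_*+e_*^2)$. Altogether,
\[
(\kappa_kh^3)^2\le C(\kappa_kh^3e_*+e_*^2),
\]
which proves the first inequality. Lemma~\ref{lem:local}(a) and \eqref{eq:hell} give
\[
e_*\le C\Big(h^3\max_l\|\mu_l-\nu_l\|_{TV}^{1/2}+h^4+\beta_k\Big),
\]
and the second inequality follows.
\end{proof}

For equidistant key frames the two theorems take the following form.

\begin{crllr}[Approximation order]\label{cor:main}
Assume \eqref{eq:assumption}. Let $m\ge2$, $K=mN$, $\Keys=\{0,m,2m,\ldots,K\}\cup\{1,K-1\}$ and $\delta,\gamma\in[0,\Lambda]$. There are positive constants $c,c_0,C,C_0,N_0$, depending only on $d,\rho,m,\Lambda$, such that the following holds for every discrete spline with $N\ge N_0$.
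\begin{enumerate}
\item If $\kappa\not\equiv0$ and $\gamma\le c_0K^{-2}$, in particular for the energy \eqref{eq:intro}, then
\[
cN^{-3}\le\max_k\Wass(\mu_k,\nu(t_k))\le CN^{-3},\qquad\max_k\|\mu_k-\nu(t_k)\|_{TV}\ge c.
\]
\item If $\kappa\equiv0$ or $\gamma\ge C_0K^{-2}$, then
\[
\max_k\Wass(\mu_k,\nu(t_k))\le CN^{-4}.
\]
If $\gamma\ge C_0K^{-2}$, then also $\max_k\Ent(\mu_k|\nu(t_k))\le C\gamma^{-1}N^{-4}$, which is $\bigO(N^{-2})$.
\end{enumerate}
\end{crllr}
\begin{proof}
Here $\beta_k=0$, so all upper bounds are contained in Theorem~\ref{thm:upper}. Suppose that $\kappa\not\equiv0$. For large $N$ there is a multiple $k$ of $m$ with $6\le k\le K-6$ and $\kappa(t_k)\ge\frac12\max\kappa$. Since $m\ge2$, neither $k-1$ nor $k+1$ belongs to $\Keys$. Theorem~\ref{thm:lower} applies with $c_0=\frac14c_1\max\kappa^2$.
\end{proof}

\begin{rmrk}
Our proofs use the two-sided bounds on $\rho$, notably in Lemma~\ref{lem:rigid}, so Gaussian curves on $\R^d$ are not covered. Nor do we treat the variant of \eqref{eq:intro} with generalized barycenters from \cite{JuRuEr24}. The entropy in $\mathbf F^{\delta,\gamma,K}$ is that of the measures $\mu_k$. It differs from the entropic regularization of transport plans in the Sinkhorn algorithm, and we do not know whether the latter can also restore order four.
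\end{rmrk}

\begin{thebibliography}{99}
\bibitem{BaLeMo26} A.~Banerjee, H.~Lee, and C.~Moosm\"uller. Neural Wasserstein splines: representation-invariant second-order priors for trajectory inference. arXiv:2610.19878, 2026.
\bibitem{BeGaVi19} J.-D. Benamou, T.~O. Gallou\"et, and F.-X. Vialard. Second-order models for optimal transport and cubic splines on the Wasserstein space. \emph{Found. Comput. Math.}, 19:1113--1143, 2019.
\bibitem{CaCa95} L.~A. Caffarelli and X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.
\bibitem{ChCoGe18} Y.~Chen, G.~Conforti, and T.~T. Georgiou. Measure-valued spline curves: an optimal transport viewpoint. \emph{SIAM J. Math. Anal.}, 50:5947--5968, 2018.
\bibitem{Ch21} S.~Chewi, J.~Clancy, T.~Le~Gouic, P.~Rigollet, G.~Stepaniants, and A.~J. Stromme. Fast and smooth interpolation on Wasserstein space. In \emph{Proceedings of AISTATS}, 2021. arXiv:2010.12101.
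\bibitem{Co99} D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 329:199--202, 1999.
\bibitem{Gi11} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54:401--409, 2011.
\bibitem{Gi12} N.~Gigli. Second order analysis on $(\mathcal P_2(M),W_2)$. \emph{Mem. Amer. Math. Soc.}, 216, 2012.
\bibitem{HaMe76} C.~A. Hall and W.~W. Meyer. Optimal error bounds for cubic spline interpolation. \emph{J. Approx. Theory}, 16:105--122, 1976.
\bibitem{HaWi22} H.~Hardering and B.~Wirth. Quartic $L^p$-convergence of cubic Riemannian splines. \emph{IMA J. Numer. Anal.}, 42, 2022. arXiv:2012.08289.
\bibitem{HeRuWi19} B.~Heeren, M.~Rumpf, and B.~Wirth. Variational time discretization of Riemannian splines. \emph{IMA J. Numer. Anal.}, 39, 2019. arXiv:1711.06069.
\bibitem{JuRuEr24} J.~Justiniano, M.~Rumpf, and M.~Erbar. Approximation of splines in Wasserstein spaces. \emph{ESAIM Control Optim. Calc. Var.}, 30, Article 64, 2024. arXiv:2302.10682.
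\bibitem{LiPeSl19} J.-G. Liu, R.~L. Pego, and D.~Slep\v{c}ev. Least action principles for incompressible flows and geodesics between shapes. \emph{Calc. Var. Partial Differential Equations}, 58, 2019. arXiv:1604.03387.
\bibitem{Lo08} J.~Lott. Some geometric calculations on Wasserstein space. \emph{Comm. Math. Phys.}, 277:423--437, 2008.
\bibitem{MaBaNiWa24} T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52, 2024. arXiv:2107.12364.
\bibitem{Mi62} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.
\bibitem{NoHePa89} L.~Noakes, G.~Heinzinger, and B.~Paden. Cubic splines on curved spaces. \emph{IMA J. Math. Control Inform.}, 6:465--473, 1989.
\bibitem{Ot01} F.~Otto. The geometry of dissipative evolution equations: the porous medium equation. \emph{Comm. Partial Differential Equations}, 26:101--174, 2001.
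\bibitem{TaVi16} R.~Tahraoui and F.-X. Vialard. Riemannian cubics on the group of diffeomorphisms and the Fisher--Rao metric. arXiv:1606.04230, 2016.
\bibitem{Vi09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Wi71} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308, 1971.
\end{thebibliography}
\end{document}
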